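\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}

\title{VCG Under False-name Attacks:\\ Conditions for Bayesian Resilience with More Items and Bidders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bidder in a multi-unit VCG auction can sometimes lower her payment by bidding under several names. Gafni, Lavi and Tennenholtz proved that with two items and two single-minded bidders, truthful bidding is nevertheless a Bayesian Nash equilibrium for every per-item value distribution, if a bidder demands one item with probability at least $\frac23$. We extend this theorem in two directions.

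First, take two bidders and any number $m$ of items, and let a bidder demand $d$ items with probability $q_d>0$, independently of her per-item value. If $q_1\ge\frac23$, then truthful bidding is an equilibrium for every value distribution if and only if $(m-d)\,d\,q_d\ge\sum_{e>d}e\,q_e$ for all $d<m$. For smaller $q_1$ we prove the same characterization for attacks that ask for at most $m$ items in total.

Second, take any numbers of bidders and items, with every demand and bid being for one or two items. If per-item values have a nondecreasing density on $[0,1]$, then $q_1\ge\frac12$ suffices. This proves two conjectures of Gafni et al., on the uniform distribution and on beta distributions with $\beta=1$. For two items and a beta distribution with $\beta>1$, in contrast, the required probability tends to $1$ as the number of bidders grows.
\end{abstract}

\section{Introduction}

An online seller can rarely tell whether two accounts belong to the same buyer. This matters for the VCG mechanism, whose truthfulness relies on each buyer submitting one bid. When items are complements, a buyer may pay less by dividing her demand among several identities \cite{YSM}. Such a deviation is called a false-name attack.

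Figure~\ref{fig:example} gives an example with three identical items. The attacker needs two items and values each at $1$, which we write as the type $(2,1)$. She can bid this type, or submit the two bids $(1,1),(1,1)$. Against each opponent in the figure she obtains two items either way. Splitting helps her if the opponent wants three items, hurts her if he wants two, and has no effect if he wants one.

\begin{figure}[ht]
\centering
\begin{tabular}{c|c|c}
\textbf{Opponent's bid} & \textbf{Payment when truthful} & \textbf{Payment when splitting}\\ \hline
$(1,0.1)$ & $0$ & $0+0$\\
$(2,0.1)$ & $0.2$ & $0.2+0.2$\\
$(3,0.1)$ & $0.3$ & $0+0$
\end{tabular}
\caption{One attack against three possible opponents}
\label{fig:example}
\end{figure}

Much of the earlier work asks when no attack is profitable against known opposing bids. Yokoo, Sakurai and Matsubara \cite{YSM} show that this holds if welfare is submodular in the set of bidders. Lehmann, Lehmann and Nisan \cite{LLN} show that it holds if the opponents' combined valuation is submodular in the items, and Sher \cite{Sher} characterizes the aggregate opposing bids that invite an attack. Changing the mechanism to exclude all attacks has a high worst-case cost in welfare \cite{Iwasaki}. Other papers retain VCG and study its welfare when attacks are possible, in complete-information equilibria \cite{AV} or under a non-Bayesian model of cautious behavior \cite{GT}. Pan et al.\ \cite{Pan} study Bayesian resistance to false names in the allocation of a single good.

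Our starting point is the work of Gafni, Lavi and Tennenholtz \cite{GLT}, who asked when truthful bidding in VCG is a Bayesian Nash equilibrium (BNE) although false names are available. Their model has two items, and a bidder demands one item with probability $q$ and both otherwise. Their main theorem \cite[Theorem 3.1]{GLT} states that for two bidders, $q=\frac23$ is the threshold above which truthful bidding is a BNE for every per-item value distribution. For three or more bidders no $q<1$ works for all distributions \cite[Theorem 4.2]{GLT}. Their positive results for more bidders cover finitely many cases verified by computer algebra, and some types and attacks under the uniform distribution. We know of no later extension of these equilibrium results.

\subsection{Overview of Our Results}

Figure~\ref{fig:example} suggests that with three items, the probability of a one-item demand no longer decides the matter alone. Let $q_d>0$ be the probability of demanding $d$ out of $m$ items. The relevant condition is
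\begin{equation}\label{eq:nd}
(m-d)\,d\,q_d\ \ge\ \sum_{e=d+1}^{m}e\,q_e\qquad\text{for } d=1,\dots,m-1 .
\end{equation}
We call it the \emph{no-discount condition}, because it says that against one opponent the expected VCG price per item does not fall with the number of items bought. Our results are as follows.

\begin{itemize}
\item For two bidders, any $m$, and $q_1\ge\frac23$, truthful bidding is a BNE for every per-item value distribution if and only if \eqref{eq:nd} holds (Section~\ref{sec:two}). The case $m=2$ is the main theorem of \cite{GLT}. For $q_1<\frac23$ the condition is still necessary, and it excludes all attacks that ask for at most $m$ items in total. We leave larger attacks open in that range.

\item For any numbers of bidders and items, with demands and bids of one or two items, we give a condition on the value densities under which truthful bidding is a BNE (Section~\ref{sec:many}). For a nondecreasing density on $[0,1]$ it is enough that $q\ge\frac12$.

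\item This proves the conjecture of \cite[Section 7]{GLT} that the threshold is at most $\frac12$ for beta distributions with integer $\alpha\ge1$ and $\beta=1$. For two items, we show that the threshold of a beta distribution stays bounded away from $1$ as the number of bidders grows exactly when $\beta\le1$ (Section~\ref{sec:beta}).

\item For two items and the uniform distribution, the threshold equals $\frac12$ for every number of bidders (Section~\ref{sec:uniform}). This proves the second part of \cite[Conjecture 6.2]{GLT}.
\end{itemize}

The proofs are self-contained and use no computer algebra.

\section{Model and Preliminaries}

We use the model of \cite{GLT} with $m\ge2$ identical items and $n\ge2$ single-minded bidders. A bidder of type $(g,\theta)$, with $g\in\{1,\dots,m\}$ and $\theta\in[0,1]$, has value $g\theta$ for receiving at least $g$ items and value $0$ otherwise. Her utility is her value minus her payment.

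A bid $i$ has the same form $(g_i,\theta_i)$. We call it a $g_i$-type bid, with \emph{size} $g_i$ and \emph{value} $b_i=g_i\theta_i$. Bids are labeled, so a set may contain equal bids. For a set $Z$ of bids, $g(Z)$ and $b(Z)$ are its total size and value, and $Z+i$ and $Z-i$ denote adding and removing a bid. Define
\[
V_B(k)=\max\{b(Z): Z\subseteq B,\ g(Z)\le k\},\qquad SW(B)=V_B(m).
\]
Given bids $B$, VCG selects a set attaining $SW(B)$, with arbitrary tie-breaking. A selected bid $i$ receives $g_i$ items and pays
\[
\pi_i=SW(B-i)-SW(B)+b_i\ \ge 0 .
\]
The other bids pay nothing. An \emph{attack} is a finite set $S$ of bids submitted by one bidder, who collects all their items and makes all their payments. The other $n-1$ bidders are her \emph{adversaries}. We write $z^+=\max\{z,0\}$.

\subsection{The Bayesian Setting}

Types are drawn independently from a common prior. We consider two families of priors.

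In Section~\ref{sec:two}, the demand is $d\in\{1,\dots,m\}$ with probability $q_d$, and the per-item value is drawn independently from a distribution $F$ on $[0,1]$.

In Sections~\ref{sec:many}--\ref{sec:uniform}, all types and all bids, including false ones, have size $1$ or $2$. A bidder is a 1-type with probability $q$. The per-item value of a $g$-type has density $f_g$ on $[0,1]$. When we name a single distribution $F$, we mean that $f_1=f_2=f$ is its density.

\begin{definition}
An attack is \emph{beneficial} for a type if, against truthful adversaries, it gives that type a strictly higher expected utility than her truthful bid. Truthful bidding is a \emph{BNE} if no type has a beneficial attack.
\end{definition}

In \cite{GLT}, the type and the bids must lie in the support of the prior. Our counterexamples meet this requirement and our positive results do not need it, so all statements hold under either convention.

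\begin{definition}[following \cite{GLT}]
In the second family, the \emph{granularity threshold} $q^*_{n,m,F}$ is the least $\bar q\in[0,1]$ such that truthful bidding is a BNE for every $q\in(\bar q,1]$.
\end{definition}

\subsection{A Type-free Criterion for Resilience}

Define the \emph{premium} of an attack $S$ against bids $B$ as
\[
D(S,B)=SW(B\cup S)-SW(B)-\sum_{i\in S}\big[SW(B\cup S)-SW((B\cup S)-i)\big].
\]
Submodularity of welfare makes the premium nonnegative, which is the argument of Yokoo et al.\ \cite{YSM}. We need its sign only in expectation.

\begin{lemma}\label{lem:premium}
If $S$ wins $k$ items against $B$, its total payment is $V_B(m)-V_B(m-k)+D(S,B)$. Consequently, an attack with $\E_B[D(S,B)]\ge0$ is not beneficial for any type.
\end{lemma}

\begin{proof}
Let $X$ be the winning part of $S$. Removing a losing bid leaves the welfare unchanged, so the total payment is $b(X)-\sum_{i\in S}[SW(B\cup S)-SW((B\cup S)-i)]$. Substituting $b(X)=SW(B\cup S)-V_B(m-k)$ gives the formula.

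If the bidder values $k$ items at $u(k)$, her truthful utility is $\max_{0\le k\le m}\{u(k)-V_B(m)+V_B(m-k)\}$. Her utility from $S$ is therefore at most her truthful utility minus $D(S,B)$.
\end{proof}

\section{A Characterization for $n=2$ and Any Number of Items}\label{sec:two}

\begin{theorem}\label{thm:two}
Let $n=2$, $m\ge2$, and $q_1,\dots,q_m>0$.
\begin{enumerate}
\item If $q_1\ge\frac23$, then truthful bidding is a BNE for every $F$ if and only if \eqref{eq:nd} holds.
\item For any $q_1$, condition \eqref{eq:nd} holds if and only if, for every $F$, no attack of total size at most $m$ is beneficial.
\end{enumerate}
\end{theorem}

For $m=2$, condition \eqref{eq:nd} reads $q_1\ge2q_2$, that is, $q_1\ge\frac23$. For $m\ge3$ its last inequality does not involve $q_1$, so no $q_1<1$ guarantees an equilibrium by itself. On the other hand, the condition holds whenever $d\,q_d$ is nonincreasing. For example, take $q_1=\frac23$ and spread the remaining mass over $d=2,\dots,m$ in proportion to $1/d$. Then truthful bidding is a BNE for every $F$, although the mean demand is of order $m/\log m$.

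The theorem follows from Lemmas~\ref{lem:necessary}, \ref{lem:fit} and~\ref{lem:general} below, together with Lemma~\ref{lem:premium}. Necessity uses the $m$-item version of the split attack of \cite{GLT}.

\begin{lemma}\label{lem:necessary}
If \eqref{eq:nd} fails, then for some two-point distribution $F$ there is a beneficial attack of total size at most $m$.
\end{lemma}

\begin{proof}
Suppose that the inequality fails at $d$. Put $g=m-d+1$ and $t=\frac1{m+1}$. Let $F$ have mass $1-\epsilon$ at $t$ and mass $\epsilon$ at $1$. Consider the type $(g,1)$ and the attack consisting of $g$ bids $(1,1)$.

An adversary $(e,t)$ has value $et<1$, so against him the bidder wins $g$ items under both strategies. The truthful bid pays $et$ if $e\ge d$, and $0$ otherwise. Under the attack, removing one bid increases the number of free items from $d-1$ to $d$. So each bid pays $dt$ if $e=d$, and $0$ otherwise. Given that the adversary's per-item value is $t$, the expected gain is
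\[
t\Big(\sum_{e\ge d}e\,q_e-g\,d\,q_d\Big)=t\Big(\sum_{e>d}e\,q_e-(m-d)\,d\,q_d\Big)>0 .
\]
Utilities are bounded, so the attack is beneficial for small $\epsilon>0$.
\end{proof}

For sufficiency, fix an attack $S$ and condition on the adversary's per-item value. If this value is $0$, the premium equals the attacker's payment and is nonnegative. Otherwise divide all values by it, which preserves the sign of the expected premium. The adversary now bids $(d,1)$ with probability $q_d$, and the values in $S$ are arbitrary nonnegative numbers. Let $D_d$ be the premium against $(d,1)$. Our goal is to show that $\sum_d q_dD_d\ge0$. Write
\[
A(k)=V_S(k),\qquad A_j(k)=V_{S-j}(k).
\]
Condition \eqref{eq:nd} enters the proof only through the next lemma.

\begin{lemma}\label{lem:cover}
Assume \eqref{eq:nd}. Let $L:\{0,\dots,m\}\to\mathbb R$ be nondecreasing with $L(0)=0$, and let $L_j:\{1,\dots,m\}\to\mathbb R$ for $j$ in a finite set $R$. Suppose that whenever $L(u+1)>L(u)$, there are integers $s_j\ge0$ such that
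\begin{equation}\label{eq:cover}
\sum_{j\in R}s_j=m-u\qquad\text{and}\qquad L_j(d)\le L(u)\ \text{ for all } j\in R,\ u<d\le u+s_j .
\end{equation}
Put $\ell_d=\min\{d,L(d)\}$ and $T_d=\sum_{j\in R}(\ell_d-L_j(d))^+-\ell_d$. Then $\sum_{d=1}^m q_dT_d\ge0$.
\end{lemma}

\begin{proof}
Let $c(u,v]=\sum_{u<d\le v}d\,q_d$, and let $\mu_u=c(u,m]/(m-u)$ for $0\le u<m$. Condition \eqref{eq:nd} says that $d\,q_d\ge\mu_d$. Since $\mu_{d-1}$ is a weighted average of $d\,q_d$ and $\mu_d$, the condition is equivalent to $\mu_0\ge\dots\ge\mu_{m-1}$. Hence, when $s\ge0$ and $u+s<m$,
\begin{equation}\label{eq:average}
c(u,u+s]=(m-u)\mu_u-(m-u-s)\mu_{u+s}\ \ge\ s\mu_u .
\end{equation}

The set of $t\in(0,1)$ with $td<L(d)$ has length $\ell_d/d$. Its part on which $L_j(d)\le td$ has length at most $(\ell_d-L_j(d))^+/d$. Therefore
\[
\sum_d q_dT_d\ \ge\ \int_0^1\ \sum_{d:\,td<L(d)} d\,q_d\,\big(|\{j:L_j(d)\le td\}|-1\big)\,dt .
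\]
Fix $t$ and divide $\{d\ge1:td<L(d)\}$ into maximal intervals of integers $(u,v]$. For each of them $L(u)\le tu<t(u+1)<L(u+1)$, so \eqref{eq:cover} applies at $u$. It gives $L_j(d)\le td$ for $u<d\le u+s_j$. The interval thus contributes at least
\[
\sum_{j\in R}c\big(u,\min\{v,u+s_j\}\big]-c(u,v]
\]
to the integrand. This is nonnegative if $u+s_j\ge v$ for some $j$. Otherwise, \eqref{eq:average} shows that the sum is at least $(m-u)\mu_u=c(u,m]\ge c(u,v]$.
\end{proof}

\begin{lemma}\label{lem:fit}
If \eqref{eq:nd} holds and $g(S)\le m$, then $\sum_d q_dD_d\ge0$.
\end{lemma}

\begin{proof}
Take $R=S$ and
\[
L(d)=b(S)-A(m-d),\qquad L_j(d)=b(S)-b_j-A_j(m-d).
\]
These are the values that $S$ and $S-j$ must give up to make room for $d$ items. Against $(d,1)$, the welfare is $b(S)+d-\ell_d$, and without $j$ it is $b(S)-b_j+d-\min\{d,L_j(d)\}$. Also $L_j(d)\le L(d)$, since $A(k)\le b_j+A_j(k)$. Hence
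\[
D_d=\sum_{j\in S}\big(\ell_d-\min\{d,L_j(d)\}\big)-\ell_d=T_d .
\]
Suppose that $L(u+1)>L(u)$, and let $Y$ attain $A(m-u)$. Then $g(Y)=m-u$. Set $s_j=g_j$ for $j\in Y$ and $s_j=0$ otherwise. If $j\in Y$ and $u<d\le u+g_j$, then $Y-j$ has size at most $m-d$, so $L_j(d)\le b(S)-b(Y)=L(u)$. Thus \eqref{eq:cover} holds, and Lemma~\ref{lem:cover} applies.
\end{proof}

If $g(S)>m$, the false bids compete with one another, and a change in the adversary's demand can bring in bids that would otherwise lose.

\begin{lemma}\label{lem:general}
If \eqref{eq:nd} holds and $q_1\ge\frac23$, then $\sum_d q_dD_d\ge0$ for every attack $S$.
\end{lemma}

Appendix~\ref{app:general} contains the proof. It applies Lemma~\ref{lem:cover} to the bids that win against a 1-type adversary. Competition among the false bids adds an amount $\Gamma\ge0$ to the lower bound on $D_1$, and takes at most $2\Gamma$ from the bound on each other $D_d$.

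\section{Granularity Thresholds for Any $n$ and $m$}\label{sec:many}

From now on all demands and bids have size $1$ or $2$. By \cite[Theorem 4.2]{GLT}, a result for all $n$ must assume something about the values. One comparison of densities is enough.

\begin{theorem}\label{thm:many}
Let $n,m\ge2$, and let all demands and bids have size $1$ or $2$ and per-item value in $[0,1]$. Truthful bidding is a BNE if
\begin{equation}\label{eq:density}
q\,f_1(v)\ \ge\ (1-q)\,f_2(w)\qquad\text{whenever } 0<v/2<w<v<1 .
\end{equation}
In particular, if the density of $F$ satisfies $f(w)\le\kappa f(v)$ on this range, then $q^*_{n,m,F}\le\frac{\kappa}{1+\kappa}$. If $f$ is nondecreasing, then $q^*_{n,m,F}\le\frac12$.
\end{theorem}

We first remove the 2-type bids from the attack. We then show that \emph{expected} welfare is submodular in the remaining bids.

\begin{lemma}\label{lem:units}
Let $S_1$ be the set of 1-type bids in $S$. Then $D(S,B)\ge D(S_1,B)$ for every $B$.
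\end{lemma}

\begin{proof}
Given a set $C$ of bids, list its 1-type values as $v_1\ge v_2\ge\cdots$, followed by zeros. If $m$ is odd, set $v_1$ aside. Group the rest of the list into consecutive pairs, and call each pair and each 2-type bid a \emph{block}. A best allocation with $k$ 2-type bids uses the $k$ highest of them and the first $m-2k$ entries of the list. So $SW(C)$ is the value of the $\lfloor m/2\rfloor$ best blocks, plus $v_1$ if $m$ is odd.

Let $\tau(C)$ be the lowest value among these blocks. Adding a 2-type bid $j$ raises the welfare by $(b_j-\tau(C))^+$. Adding any bid $i$ weakly raises $\tau$. Thus
\[
SW(C+i+j)+SW(C)\le SW(C+i)+SW(C+j)\qquad\text{whenever } g_j=2 .
\]
Repeated use of this inequality has two consequences. The marginal contribution of each $i\in S_1$ to $B\cup S$ is at most its marginal contribution to $B\cup S_1$. Also, adding the 2-type bids of $S$ one at a time shows that their marginal contributions to $B\cup S$ sum to at most $SW(B\cup S)-SW(B\cup S_1)$. Substituting both bounds into the definition of $D$ proves the lemma.
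\end{proof}

\begin{lemma}\label{lem:submodular}
Assume \eqref{eq:density}. Then $\Phi(U)=\E_B[SW(B\cup U)]$ is submodular on finite sets $U$ of 1-type bids.
\end{lemma}

\begin{proof}
Fix $U$ and two further 1-type bids with values $0\le y\le x\le1$. Write $V=V_{B\cup U}$ and
\[
p=V(m)-V(m-1),\qquad a=V(m-1)-V(m-2),\qquad w=\frac{a+p}{2}.
\]
Then $\Phi(U+x)+\Phi(U+y)-\Phi(U+x+y)-\Phi(U)=\E[\Delta]$, where
\[
\Delta=(x-p)^++(y-p)^+-\max\{0,\ x-p,\ x+y-a-p\}.
\]
We must show that $\E[\Delta]\ge0$.

\medskip\noindent\textbf{Step 1: two events.}
For $s\in(0,1)$ let
\[
\mathcal G_s=\{p\le s\le a\},\qquad \mathcal B_s=\{a<s<w<\tfrac{1+s}2\}.
\]
We claim that
\begin{equation}\label{eq:pointwise}
\Delta\ \ge\ \int_0^y\big(\ind[\mathcal G_s]-2\cdot\ind[\mathcal B_s]\big)\,ds,\qquad\text{with equality if } x=y=1 .
\end{equation}
If $p\le a$, both sides equal $(y-p)^+-(y-a)^+$. If $p>a$, put $s_0=\max\{a,2w-1\}=2w-\min\{1,p\}$. The right side is then $-2(\min\{y,w\}-s_0)^+$. Checking the cases $x<p$, $y<p\le x$ and $p\le y$ gives
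\[
-\Delta=\big(\min\{x,p\}+\min\{y,p\}-2w\big)^+\le\big(\min\{y,p\}-s_0\big)^+ .
\]
The last expression is at most $(y-s_0)^+$. It is also at most $2(w-s_0)^+$, because $\min\{y,p\}\le2w-s_0$. This proves the inequality. For $x=y=1$, both sides equal $-2(\min\{1,p\}-w)^+$.

To compare the two events, take an adversary $i$ and $v\in(s,1)$. Let $H_i(s,v)$ be the following event, which depends only on the bids $(B-i)\cup U$:
\begin{quote}
no 1-type bid has value in $[s,v]$, and the bids with per-item value above $\frac{s+v}2$ have total size exactly $m-2$.
\end{quote}
In the next two steps we add $m$ dummy 1-type bids of value $0$, so that each $V(k)$ with $k\le m$ is attained by a set of size exactly $k$.

\medskip\noindent\textbf{Step 2: a lower bound on $\Pr[\mathcal G_s]$.}
Suppose that $i$ bids $(1,v)$ and $H_i(s,v)$ holds. Put $z=\frac{s+v}2$ and $h=\frac{v-s}2$, and give each bid $j$ the net value $b_j-zg_j$. The set $O$ of bids with positive net value has size $m-1$. It maximizes total net value, so it attains $V(m-1)$.

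Every 1-type bid has net value at least $h$ or at most $-h$. By parity, a set of size $m$ or $m-2$ differs from $O$ in some 1-type bid, so its net value is lower by at least $h$. This gives $p\le z-h=s$ and $a\ge z+h=v$, and so $\mathcal G_s$ holds. Moreover, $i$ is the unique lowest 1-type bid above $s$, so different adversaries give disjoint events. By independence,
\begin{equation}\label{eq:good}
\Pr[\mathcal G_s]\ \ge\ \sum_i\int_s^1 q\,f_1(v)\Pr[H_i(s,v)]\,dv .
\end{equation}

\medskip\noindent\textbf{Step 3: an upper bound on $\Pr[\mathcal B_s]$.}
Suppose that $\mathcal B_s$ holds, and put $v=2w-s$. Then $a<s<v<p$ and $v<1$. Let $O$ and $O'$ be optimal sets of sizes $m$ and $m-2$. Each 1-type bid in $O$ has value at least $p$, as we see by removing it. Each 1-type bid outside $O'$ has value at most $a$, as we see by adding it. Since $a<p$, all 1-type bids of $O$ lie in $O'$. So $O\setminus O'$ contains a 2-type bid $i$, which must be an adversary's.

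The sets $O-i$ and $O'+i$ show that $b_i=V(m)-V(m-2)=2w$. Hence $O-i$ attains $V(m-2)$, and we may take $O'=O-i$. The 1-type bids in $O'$ are then above $v$, and those outside it are below $s$. By the same removal and addition arguments, the 2-type bids in $O$ have per-item value at least $w$, and those outside $O$ have per-item value at most $w$. Almost surely no other 2-type bid ties with $i$, and then $H_i(s,v)$ holds.

So, up to a null event, $\mathcal B_s$ implies that for some $v\in(s,1)$, some adversary $i$ bids $(2,\frac{s+v}2)$ and $H_i(s,v)$ holds. A union bound and a change of variable give
\begin{equation}\label{eq:bad}
\Pr[\mathcal B_s]\ \le\ \frac12\sum_i\int_s^1(1-q)\,f_2\Big(\frac{s+v}2\Big)\Pr[H_i(s,v)]\,dv .
\end{equation}

Combining \eqref{eq:pointwise}, \eqref{eq:good} and \eqref{eq:bad}, we obtain
\begin{equation}\label{eq:kernel}
\E[\Delta]\ \ge\ \sum_i\int_0^y\!\!\int_s^1\Big[q\,f_1(v)-(1-q)\,f_2\Big(\frac{s+v}2\Big)\Big]\Pr[H_i(s,v)]\,dv\,ds .
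\end{equation}
The bracket is nonnegative by \eqref{eq:density}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
By Lemma~\ref{lem:submodular}, the marginal contributions $\Phi(S_1)-\Phi(S_1-i)$, $i\in S_1$, sum to at most $\Phi(S_1)-\Phi(\emptyset)$. That is, $\E[D(S_1,B)]\ge0$. Lemmas~\ref{lem:units} and~\ref{lem:premium} show that $S$ is not beneficial. If $f(w)\le\kappa f(v)$, then \eqref{eq:density} holds whenever $q\ge(1-q)\kappa$, and a nondecreasing density allows $\kappa=1$.
\end{proof}

\section{Beta Distributions: a Dichotomy at $\beta=1$}\label{sec:beta}

For real $\alpha,\beta>0$, let $F_{\alpha,\beta}$ have density proportional to $v^{\alpha-1}(1-v)^{\beta-1}$. The thresholds computed in \cite{GLT} are for $\beta=1$. They do not reflect what happens for larger $\beta$.

\begin{theorem}\label{thm:beta}
Let all demands and bids have size $1$ or $2$.
\begin{enumerate}
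\item If $\beta\le1$, then for all $n,m\ge2$,
\[
q^*_{n,m,F_{\alpha,\beta}}\le\max\Big\{\frac12,\ \frac1{1+2^{\alpha-1}}\Big\}<\frac23 .
\]
In particular, the threshold is at most $\frac12$ when $\alpha\ge1$.
\item If $\beta>1$, then $\lim_{n\to\infty}q^*_{n,2,F_{\alpha,\beta}}=1$.
\end{enumerate}
\end{theorem}

For $\beta\le1$ the factor $(1-v)^{\beta-1}$ is nondecreasing, so Part 1 is Theorem~\ref{thm:many} with $\kappa=\max\{1,2^{1-\alpha}\}$. For $\beta>1$ the density vanishes at $1$, so Part 2 follows from the next lemma. Its attack is the one in \cite[Theorem 4.2]{GLT}, with the second bid lowered from $\frac12$ toward $0$.

\begin{lemma}
If the density $f$ of $F$ is continuous on $(0,1]$ and positive on $(0,1)$, then
\[
\liminf_{n\to\infty}q^*_{n,2,F}\ \ge\ \frac{f(1/2)}{f(1/2)+2f(1)} .
\]
\end{lemma}

\begin{proof}
Fix $q>0$ below the right side, so that $\frac{1-q}2f(\frac12)>qf(1)$. Consider the type $(1,1)$ and the attack $(1,1),(1,y)$ with $0<y<1$. Write $a=V_B(1)$ and $p=V_B(2)-a$. The truthful utility is $(1-p)^+$. Apart from ties, which have probability zero, the gain $\gamma_y$ from the attack is as follows.
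\begin{itemize}
\item If $a>y$, the second bid loses. The first wins when $p<1$ and then pays $\max\{p,y\}$. So $\gamma_y=-(y-p)^+$.
\item If $a<y$ and $a+p<1+y$, both bids win. They pay $a+(p-y)^+$ and $a+(p-1)^+$. So $\gamma_y=\min\{p,y\}-2a-2(p-1)^+$.
\item If $a<y$ and $a+p>1+y$, both bids lose. Here $p>1$, so $\gamma_y=0$.
\end{itemize}
In all cases $|\gamma_y|\le2y$. By dominated convergence,
\[
\lim_{y\downarrow0}\frac{\E[\gamma_y]}y=\Pr[a=0,\ 0<p\le1]-\Pr[a>0,\ p=0].
\]
Let $N=n-1$. Up to null events, the first event says that all $N$ adversaries are 2-types with per-item value at most $\frac12$. The second says that exactly one is a 1-type, with some value $v$, and that the others have per-item value at most $v/2$. Using $F(\frac12)^N=\frac N2\int_0^1f(\frac v2)F(\frac v2)^{N-1}dv$, we see that the limit equals
\[
N(1-q)^{N-1}\int_0^1\Big[\frac{1-q}2f\Big(\frac v2\Big)-q\,f(v)\Big]F\Big(\frac v2\Big)^{N-1}dv .
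\]
By continuity, there are $\eta>0$ and $\rho\in(0,\frac12)$ such that the bracket is at least $\eta$ on $[1-2\rho,1]$. The integral is therefore at least
\[
\eta\rho\,F\big(\tfrac12-\tfrac\rho2\big)^{N-1}-F\big(\tfrac12-\rho\big)^{N-1}.
\]
Since $F$ is strictly increasing, this is positive for all large $N$. For each such $N$ the attack is beneficial when $y$ is small enough, and so $q^*_{n,2,F}\ge q$.
\end{proof}

\section{The Exact Threshold for the Uniform Distribution}\label{sec:uniform}

For two items, $n\ge3$ and uniform values, \cite[Theorem 6.1]{GLT} bounds the threshold by $\frac12$ for 1-type attackers and for split attacks, and shows that the split attack attains this bound. The other attacks by 2-types were left open for general $n$. Theorem~\ref{thm:many} covers them. Its proof also gives a short derivation of the known lower bound.

\begin{corollary}
Let $m=2$, $n\ge2$, and let $F$ be uniform on $[0,1]$. Truthful bidding is a BNE if and only if $q\ge\frac12$. Hence $q^*_{n,2,F}=\frac12$.
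\end{corollary}

\begin{proof}
Sufficiency follows from Theorem~\ref{thm:many}. For necessity, consider the type $(2,1)$ and the attack $(1,1),(1,1)$. Both strategies win both items almost surely. By Lemma~\ref{lem:premium} the expected gain is $-\E[\Delta]$, where $\Delta$ is as in Lemma~\ref{lem:submodular} with $U=\emptyset$ and $x=y=1$.

For $m=2$, the event $H_i(s,v)$ says that all other 1-types are below $s$ and all other 2-types have per-item value at most $\frac{s+v}2$. If $\mathcal G_s$ holds, then almost surely the highest 1-type $i$ has a value $v\in(s,1)$ and $H_i(s,v)$ holds. So \eqref{eq:good} is an equality. If $i$ bids $(2,\frac{s+v}2)$ and $H_i(s,v)$ holds, then $\mathcal B_s$ holds, and $i$ is almost surely the unique bid of highest per-item value. So \eqref{eq:bad} is an equality too.

Thus \eqref{eq:kernel} is an equality. Its bracket is $2q-1$, and $\Pr[H_i(s,v)]\ge s^{n-2}>0$. The attack is therefore beneficial whenever $q<\frac12$.
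\end{proof}

\section{Discussion}

With two bidders, splitting a demand into single items is the decisive attack in the range covered by Theorem~\ref{thm:two}. With many bidders, a different attack becomes relevant: a truthful bid accompanied by a very low false one. Its gain is small, since it comes from profiles that are exponentially unlikely in $n$. Part 2 of Theorem~\ref{thm:beta} should therefore be read as a statement about exact equilibrium.

\medskip\noindent\textbf{Is the no-discount condition sufficient by itself?}
The one case that Theorem~\ref{thm:two} does not decide has $m\ge3$, $q_1<\frac23$, and an attack of total size greater than $m$. We have neither a proof nor a counterexample there. The bound on $q_1$ is used only in the last line of Appendix~\ref{app:general}.

\medskip\noindent\textbf{Can large demands be combined with many bidders?}
Theorem~\ref{thm:many} allows any $n$ and $m$, but its proof uses parity and so needs sizes $1$ and $2$. It would be interesting to find a condition on the densities that works for all demand sizes and is independent of $n$.

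\appendix

\section{Proof of Lemma~\ref{lem:general}}\label{app:general}

We keep the notation of Section~\ref{sec:two}. The premium does not depend on tie-breaking, so for each $d$ we fix one optimal allocation against $(d,1)$. Let $X_d\subseteq S$ be the attacker's winning bids in it. By Lemma~\ref{lem:premium}, there are two cases.
\begin{itemize}
\item If the adversary wins, then $b(X_d)=A(m-d)\ge A(m)-d$ and $D_d=\sum_{i\in X_d}\pi_i$.
\item If he loses, then $b(X_d)=A(m)\ge A(m-d)+d$, $g(X_d)>m-d$, and $D_d=\sum_{i\in X_d}\pi_i-d$.
\end{itemize}

Let $R=X_1$, so that $A(m-1)\le b(R)\le A(m)$. For $j\in R$ define
\[
\delta_j=b(R)-A_j(m-1),\qquad r_j=b_j-\delta_j,\qquad\text{and let}\quad\Gamma=\sum_{j\in R}r_j .
\]
We have $\delta_j\ge0$. Also $r_j\ge0$, because $R-j$ has size at most $m-1$. By definition,
\begin{equation}\label{eq:key}
Z\subseteq S-j,\quad g(Z)\le m-1\qquad\Longrightarrow\qquad b(Z)\le b(R)-\delta_j .
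\end{equation}
Set $L(0)=0$, and for $d\ge1$ and $j\in R$ set
\[
L(d)=b(R)-A(m-d),\qquad K_j(d)=b(R)-b_j-A_j(m-d),\qquad
L_j(d)=\begin{cases}0&d=1,\\ K_j(d)-r_j&d\ge2.\end{cases}
\]
The function $L$ is nondecreasing. Define $\ell_d$ and $T_d$ as in Lemma~\ref{lem:cover}. The first claim shows that this lemma applies, and the other two compare $D_d$ with $T_d$.

\begin{claim}\label{cl:cover}
Whenever $L(u+1)>L(u)$, there are integers $s_j\ge0$ satisfying \eqref{eq:cover}.
\end{claim}

\begin{proof}
If $u=0$, then $b(R)>A(m-1)$, so $g(R)=m$. Take $s_j=g_j$. For $d\le g_j$, the set $R-j$ shows that $K_j(d)\le0$, and so $L_j(d)\le0$.

Let $u\ge1$, and let $Y$ attain $A(m-u)$. Since $A(m-u-1)<A(m-u)$, the set $Y$ has size $m-u$ and contains no bid of value $0$. It is enough to find integers $s_j\ge0$ with sum $m-u$ and, for each $j$ with $s_j>0$, a set $Z_j\subseteq S-j$ such that
\begin{equation}\label{eq:witness}
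g(Z_j)\le m-u-s_j,\qquad b_j+b(Z_j)\ge b(Y)-r_j .
\end{equation}
Indeed, for $u<d\le u+s_j$ we then have $A_j(m-d)\ge b(Z_j)$, and hence $L_j(d)\le b(R)-b(Y)=L(u)$. Below, every unspecified $s_j$ is $0$.

Let $Q=Y\setminus R$. Choose an inclusion-minimal $P\subseteq R\setminus Y$ such that $(R\setminus P)\cup Q$ has size at most $m-1$. Such a set exists, since $P=R\setminus Y$ gives $Y$.

If $P=\emptyset$, then $b(R)+b(Q)\le A(m-1)\le b(R)$. This forces $Q=\emptyset$, so $Y\subseteq R$. Take $s_j=g_j$ and $Z_j=Y-j$ for $j\in Y$.

Otherwise choose $h\in P$ with the smallest $r_h$, and put $Y'=(Y\cap R)\cup(P-h)\subseteq R$. Minimality of $P$ gives $g(R)-g(P-h)+g(Q)\ge m\ge g(R)$, so $g(P-h)\le g(Q)$. Applying \eqref{eq:key} to $h$ and $(R\setminus P)\cup Q$ gives $b(P-h)\ge b(Q)-r_h$. Thus
\[
g(Y')\le m-u,\qquad b(Y')\ge b(Y)-r_h .
\]
Take $s_j=g_j$ for $j\in Y'$, and $s_h=m-u-g(Y')$. These numbers sum to $m-u$. Condition \eqref{eq:witness} holds with $Z_j=Y-j$ for $j\in Y\cap R$, with $Z_j=Y'-j$ for $j\in P-h$ (as $r_j\ge r_h$), and with $Z_h=Y'$.
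\end{proof}

The next claim says that bids which displace members of $R$ must pay for doing so.

\begin{claim}\label{cl:exchange}
Fix $d$, let $P=R\setminus X_d$, and let $Q$ be any subset of $X_d\setminus R$. The payments against $(d,1)$ satisfy
\[
\sum_{i\in Q}\pi_i\ \ge\ \sum_{j\in P}\delta_j-\big(b(P)-b(Q)\big)^+ .
\]
\end{claim}

\begin{proof}
List $P=\{j_1,j_2,\dots\}$ and $Q=\{i_1,i_2,\dots\}$ in any order. Let $P_k$ and $Q_l$ be their prefixes of lengths $k$ and $l$. For $k\ge1$ we have two inequalities.
\begin{enumerate}
\item[(a)] If $g(P_k)\le g(Q_l)$, then $\pi_{i_l}\ge b(P_k)-b(Q_{l-1})$. Indeed, replacing $Q_l$ by $P_k$ in the chosen allocation gives a feasible allocation without $i_l$.
\item[(b)] If $g(Q_l)<g(P_k)$, then $b(P_k)-b(Q_l)\ge\delta_{j_k}$. This is \eqref{eq:key} for $j_k$ and $(R\setminus P_k)\cup Q_l$.
\end{enumerate}
Assign $j_k$ to $i_l$ for the least $l$ with $g(P_k)\le g(Q_l)$, if there is one. The bids assigned to $i_l$, if any, are consecutive, say $j_k,\dots,j_{k'}$. Apply (a) to $P_{k'}$ and $Q_l$, and (b) to $P_k$ and $Q_{l-1}$. Since $b_j\ge\delta_j$,
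\[
\pi_{i_l}\ \ge\ \delta_{j_k}+b_{j_{k+1}}+\dots+b_{j_{k'}}\ \ge\ \delta_{j_k}+\dots+\delta_{j_{k'}} .
\]
The unassigned bids, if any, form a suffix $j_k,j_{k+1},\dots$ with $g(Q)<g(P_k)$. In the same way, (b) shows that their $\delta_j$ sum to at most $b(P)-b(Q)$. Adding these bounds, and using $\pi_i\ge0$ for the remaining bids of $Q$, proves the claim.
\end{proof}

\begin{claim}\label{cl:states}
We have $D_1\ge T_1+\Gamma$, and $D_d\ge T_d-2\Gamma$ for $d\ge2$.
\end{claim}

\begin{proof}
For $d=1$ we have $T_1=(|R|-1)\ell_1$, and the welfare without $j\in R$ is at least $1+A_j(m-1)$. If the adversary wins, then $\ell_1=0$ and $\pi_j\ge r_j$ for all $j\in R$. If he loses, then $\ell_1=1$ and $\pi_j\ge1+r_j$ for all $j\in R$. In both cases $D_1\ge T_1+\Gamma$.

Now fix $d\ge2$, and write $X=X_d$ and $x_j=(\ell_d-K_j(d))^+$. Since $(\ell_d-L_j(d))^+\le x_j+r_j$, it suffices to prove
\begin{equation}\label{eq:state}
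D_d\ \ge\ \sum_{j\in R}(x_j-r_j)-\ell_d .
\end{equation}
We have $L(d)-K_j(d)=b_j+A_j(m-d)-A(m-d)\le b_j$. So $x_j\le b_j$, that is,
\begin{equation}\label{eq:delta}
\delta_j\ge x_j-r_j .
\end{equation}
We also use that the welfare without a bid $i\in S$ is at least $d+A_i(m-d)$.

\medskip\noindent\textbf{The adversary wins.}
Here $b(R)-b(X)=L(d)\le A(m)-A(m-d)\le d$, so $\ell_d=L(d)$. Each $j\in R\cap X$ pays at least $L(d)-K_j(d)$, and hence at least $x_j$. By Claim~\ref{cl:exchange}, the bids in $X\setminus R$ together pay at least $\sum_{j\in R\setminus X}\delta_j-\ell_d$. With \eqref{eq:delta} this gives \eqref{eq:state}.

\medskip\noindent\textbf{The adversary loses.}
Put $\epsilon=b(X)-b(R)\ge0$ and $e=d-\ell_d$. From $b(X)\ge A(m-d)+d$ we get $L(d)\ge d-\epsilon$, and so $0\le e\le\epsilon$. By \eqref{eq:delta}, inequality \eqref{eq:state} will follow from
\begin{equation}\label{eq:lose}
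\sum_{i\in X}\pi_i\ \ge\ \sum_{j\in R\cap X}(x_j-r_j)+\sum_{j\in R\setminus X}\delta_j+e .
\end{equation}
For each $i\in X$, the set $X-i$ has size at most $m-1$. Hence $b_i\ge\epsilon$, and if $i\in R$ then \eqref{eq:key} gives $r_i\ge\epsilon$. Each $j\in R\cap X$ pays at least
\[
d+A_j(m-d)-b(X)+b_j=\ell_d-K_j(d)-(\epsilon-e).
\]
Since payments are nonnegative and $e\le\epsilon$, it follows that $\pi_j\ge x_j-(\epsilon-e)\ge x_j-r_j+e$. By Claim~\ref{cl:exchange} and $b(X)\ge b(R)$, the bids in $X\setminus R$ together pay at least $\sum_{j\in R\setminus X}\delta_j$. This proves \eqref{eq:lose} if $R\cap X\ne\emptyset$ or $e=0$.

It remains to treat $R\cap X=\emptyset$ and $e>0$, in which case $e=d-L(d)$. Take a set attaining $A(m-d)$. Since $g(X)>m-d$, some $i\in X$ lies outside it. Then
\[
\pi_i\ \ge\ d+A(m-d)-b(X)+b_i=(b_i-\epsilon)+e .
\]
Apply Claim~\ref{cl:exchange} with $Q=X-i$, for which $b(R)-b(Q)=b_i-\epsilon\ge0$. It shows that the other bids of $X$ together pay at least $\sum_{j\in R}\delta_j-(b_i-\epsilon)$. The sum of the two bounds is \eqref{eq:lose}.
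\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:general}]
Claim~\ref{cl:cover} and Lemma~\ref{lem:cover} give $\sum_dq_dT_d\ge0$. By Claim~\ref{cl:states} and $q_1\ge\frac23$,
\[
\sum_d q_dD_d\ \ge\ \sum_d q_dT_d+q_1\Gamma-2(1-q_1)\Gamma\ \ge\ (3q_1-2)\,\Gamma\ \ge\ 0. \qedhere
\]
\end{proof}

\end{document}
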